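# Coordinated sensing-estimation with quality feedback: optimal schedules for every budget and the exact order of sensing diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) tracks a stable, time-correlated scalar Gauss–Markov process by scheduling sensor nodes (SNs) on $B$ channels. Each active SN observes the process in ambient noise, and pays a fixed transmission cost plus a sensing cost proportional to its measurement SNR. For equally accurate SNs and the long-run average mean squared error (MSE), Michelusi and Mitra identified the optimal coordinated policy at $B$ isolated budgets and above the largest of them. This paper solves that problem for every budget. It is optimal to activate $\lfloor (k+1)\rho\rfloor-\lfloor k\rho\rfloor$ SNs in slot $k$, where $\rho$ minimizes a strictly convex function of one variable. In steady state, this schedule follows a threshold rule on the error variance. We then let the accuracies of the $N_S$ SNs be independent stationary copies of a finite, irreducible, aperiodic Markov chain, whose best state has probability $\pi\in(0,1)$. The least MSE loss among causal coordinated policies is proved to be $\Theta(N_S^{\lceil\rho\rceil-1}(1-\pi)^{N_S})$. Previously only an upper bound was known.

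## I. Introduction

In a wireless sensor network, both sensing and reporting consume energy, and few SNs can report at once. An FC that tracks a random process must therefore decide when to request measurements, how many to request, and how precise they should be. Michelusi and Mitra [1] formulated this problem for a scalar Gauss–Markov process, $B$ channels and a network budget $\epsilon$. For the *coordinated scheme*, in which the FC schedules every SN, their results on the long-run average MSE are the following.

1. The MSE is at least that of a filter which receives, in every slot, the largest affordable mean SNR [1, Thm. 1].
2. If all SNs always have the best accuracy (the *best-$\gamma$* scenario), a constant policy attains this bound for $\epsilon\in\{\epsilon_1,2\epsilon_1,\dots,B\epsilon_1\}$ and for $\epsilon>B\epsilon_1$ [1, Thm. 2]. Here $\epsilon_1$ is the cost of one SN at its most efficient SNR.
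3. If the accuracies fluctuate (the *Markov-$\gamma$* scenario), the additional MSE is $O(e^{-\pi N_S/2})$ [1, Thm. 3].

The other budgets are treated in [1] by numerical dynamic programming (DP), and in [2] by myopic policies.

We extend the second result to every budget and replace the first by the exact trade-off (Theorems 1 and 2). The optimal schedule spreads the transmissions as evenly as integers allow, while the measurement SNR adapts to the estimation quality. For irreducible aperiodic accuracy chains, we then sharpen the third result and prove a matching converse over all causal coordinated policies (Theorem 3).

The closest work outside [1], [2] is that of Dance and Silander [3]. For a scalar Kalman filter with two observation actions of fixed precision and a discounted cost, they prove that a threshold policy is optimal and relate its schedules to mechanical words. Niño-Mora [4] obtains part of the corresponding average-cost theory, also for two actions. Immorlica, Kash and Lucier [5] study fixed plus linear sampling costs for a random walk with an outside option, and give a 2-approximation. Evenly spread sequences are classically optimal for multimodular costs [6], [7]. Estimation diversity over fading channels is analyzed in [8], [9].

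Our problem has a continuum of actions, because the number of SNs and their precision are chosen jointly. We handle it with an exchange inequality in which the precision is re-optimized on both sides (Proposition 2). Several of the surrounding tools are borrowed. The link between thresholds and mechanical words for Kalman filters is from [3], and the description of balanced sequences is from [10]. Exchanging pieces of minimizing orbits and calibrating them by a value function are techniques of Aubry–Mather theory and ergodic optimization [11], [12].

Sec. II explains what is missing at general budgets, and Sec. III defines the model. Sec. IV states the results, Sec. V evaluates them, and Sec. VI concludes. The proofs are in the appendices.

## II. Motivation

Let a transmission cost one unit, and let $\epsilon<1$. At least a fraction $1-\epsilon$ of the slots must then be idle. In an idle slot the MSE is at least the innovation variance $1-\alpha$, so every policy has average MSE at least $(1-\epsilon)(1-\alpha)$. In contrast, the bound of [1, Thm. 1] tends to zero as the ambient noise and the sensing cost vanish. That bound can thus be loose by an arbitrarily large factor.

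The cause is that transmissions are indivisible. The least cost of collecting a given SNR jumps at zero and has a concave kink whenever another SN becomes worthwhile, so the DP is not convex.

We therefore split each slot into elementary steps. An *update* $\mathsf U$ incorporates the measurement of one SN, and a *prediction* $\mathsf P$ advances time. A slot with $t$ active SNs is the word $\mathsf U^t\mathsf P$. Comparing $\mathsf{UP}$ with $\mathsf{PU}$, each at its own best precision, turns out to determine the form of the whole schedule.

## III. System Model and Optimization Problem

We use the coordinated model of [1], with costs in units of the transmission cost. The process is $X_{k+1}=\sqrt\alpha X_k+Z_k$, with independent $Z_k\sim\mathcal N(0,1-\alpha)$. The ambient SNR is $S_A$ and the unit sensing cost is $\theta$. Throughout,
$$0<\alpha<1,\qquad 0<S_A<\infty,\qquad \theta>0,\qquad N_S\ge B\ge1 .$$
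We write $a=1/S_A$ and $\epsilon_1=1+\sqrt{\theta S_A}$.

### A. Sensing and transmission

An active SN with accuracy state $\gamma\in[0,1]$ and measurement SNR $S\ge0$ pays $1+\theta S$ and delivers the local SNR $\gamma^2S/(1+aS)$. In slot $k$, let $t_k\le B$ be the number of active SNs, $u_k$ the sum of their measurement SNRs, and $\Lambda_k$ the sum of their local SNRs. By concavity,
$$0\le\Lambda_k\le \ell(t_k,u_k),\qquad \ell(t,u)\triangleq\frac{tu}{t+au},\quad \ell(0,0)\triangleq0. \tag{1}$$
When $u_k>0$, the upper bound is attained exactly when all active SNs have $\gamma=1$ and the same measurement SNR.

In the best-$\gamma$ scenario, all accuracy states equal $1$. In the Markov-$\gamma$ scenario, they are independent stationary copies of an irreducible aperiodic chain on a finite subset of $[0,1]$. This chain has transition matrix $P_\gamma$, and the state $1$ has stationary probability $\pi\in(0,1)$. The FC observes the current accuracy states.

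### B. Estimator at the FC

The prior and posterior variances of the Kalman filter satisfy $V_0=1$ and
$$\hat V_k=\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=\nu(\hat V_k),\qquad \nu(x)\triangleq1-\alpha+\alpha x. \tag{2}$$
Two solutions driven by the same SNRs differ by at most $\alpha^k$ in slot $k$. We denote by $\hat\nu^*(\Lambda)$ the limit of $\hat V_k$ when $\Lambda_k\equiv\Lambda$.

### C. Performance metrics and optimization problem

Policies are causal, and may be randomized and history dependent. A bar denotes a long-run average, as in $\bar t=\limsup_T\frac1T\sum_{k<T}\mathbb E t_k$, and $\bar M$ is the long-run average of $\hat V_k$.

The problem is to minimize $\bar M$ while each SN has average cost at most $\epsilon/N_S$. Its value is $M^*(\epsilon)$ in the best-$\gamma$ scenario and $M^*_{N_S}(\epsilon)$ in the Markov-$\gamma$ scenario. The bound of [1, Thm. 1] reads $M^*(\epsilon)\ge\hat\nu^*(\bar\Lambda^*)$, where $\bar\Lambda^*$ is the maximum of $\ell$ over
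$$\mathcal R_\epsilon=\{(\rho,\sigma)\in[0,B]\times[0,\infty):\ \rho+\theta\sigma\le\epsilon\}.$$

We also constrain the two resources separately. In the best-$\gamma$ scenario, with no limit on $t_k$, let
$$F(\rho,\sigma)=\inf\{\bar M:\ \bar t\le\rho,\ \bar u\le\sigma\}. \tag{3}$$

A *path* is a sequence $(V_k,t_k,u_k,\Lambda_k)$ satisfying (1) and (2), with $V_k\in[1-\alpha,1]$, integers $t_k\ge0$, and $u_k\ge0$ equal to zero in idle slots. It is *two-sided* if it is indexed by $\mathbb Z$. A policy generates a random path, which we extend to $k<0$ by idling with $V_k=1$. Its *limit laws* are the weak limit points, as $T\to\infty$, of the law of this path shifted by a uniformly random element of $\{0,\dots,T-1\}$.

## IV. Analysis

### A. Best-$\gamma$ scenario

We first solve (3).

**Theorem 1.** *For all $\rho,\sigma>0$ there is a two-sided path with*
$$t_k^*=\lfloor(k+1)\rho\rfloor-\lfloor k\rho\rfloor,\qquad \Lambda_k^*=\ell(t_k^*,u_k^*), \tag{4}$$
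*and the following properties.*

*(i) The time averages of $t_k^*$, $u_k^*$ and $\hat V_k^*$ converge to $\rho$, $\sigma$ and $F(\rho,\sigma)$. Hence its actions, played from $V_0=1$, are optimal for (3).*

*(ii) There are a threshold $v_{\rm th}$ and a function $S_M(\cdot)$ such that every active SN uses the measurement SNR $S_M(V_k^*)$, and $t_k^*$ is the least number of such SNs that brings the variance below $v_{\rm th}$. In particular, all SNs are idle exactly when $V_k^*<v_{\rm th}$.*

*(iii) If $\rho$ is rational with denominator $q$, the path has period $q$.*

*(iv) Every optimal policy for (3) has the same unique limit law as this path.*

*Moreover, on $(0,\infty)^2$ the function $F$ is strictly convex, and strictly decreasing in each argument.*

*Proof:* See Apps. A–C. ∎

The pattern (4) depends only on the transmission rate $\rho$. For rational $\rho$, Theorem 1 reduces (3) to choosing at most $q$ numbers $u_k$ with sum $q\sigma$. This is a convex program, since $\ell$ is concave and the MSE is convex and decreasing in the aggregate SNRs [1, Prop. 8]. At irrational rates, $F$ is determined by continuity.

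**Theorem 2.** *In the best-$\gamma$ scenario, for every $\epsilon>0$,*
$$M^*(\epsilon)=\min_{0<\rho\le B,\ \rho<\epsilon}F\Big(\rho,\frac{\epsilon-\rho}{\theta}\Big). \tag{5}$$

*(i) The minimizer $\rho^*$ is unique. The corresponding actions of Theorem 1, assigned to uniformly chosen SNs, form an optimal policy.*

*(ii) The function $M^*$ is strictly convex, and $\min\{B,\lfloor\epsilon/\epsilon_1\rfloor\}\le\rho^*\le\lceil\epsilon/\epsilon_1\rceil$.*

*(iii) If $\epsilon<B\epsilon_1$ is not a multiple of $\epsilon_1$, then $M^*(\epsilon)>\hat\nu^*(\bar\Lambda^*)$.*

*Proof:* See App. D. ∎

At the budgets of [1, Thm. 2], part (ii) makes $\rho^*$ an integer, and Theorem 1(iii) recovers the constant policy. By Theorem 2(iii), these are the only budgets at which the earlier lower bound is attained. Strict convexity also shows that alternating between long epochs run at different budgets is suboptimal.

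### B. Markov-$\gamma$ scenario

The optimal schedule never uses more than $\tau=\lceil\rho^*\rceil$ SNs at once. The probability that fewer than $\tau$ SNs have the best accuracy is
$$Q=\sum_{i<\tau}\binom{N_S}{i}\pi^i(1-\pi)^{N_S-i}.$$

**Theorem 3.** *Fix $\epsilon>0$, the accuracy chain of Sec. III-A, and all other parameters except $N_S$. There is $c>0$ such that, for all sufficiently large $N_S$,*
$$c\,Q\ \le\ M^*_{N_S}(\epsilon)-M^*(\epsilon)\ \le\ \frac{Q}{1-\alpha}. \tag{6}$$
*The upper bound holds for every $N_S\ge B$. In particular, the loss is $\Theta\big(N_S^{\tau-1}(1-\pi)^{N_S}\big)$.*

*Proof:* See App. E. ∎

The exact exponent $-\ln(1-\pi)$ is more than twice the exponent $\pi/2$ stated in [1, Thm. 3]. Our upper bound follows the proof of that theorem, which obtains the same expression with $B$ in place of $\tau$ before applying Chernoff's inequality.

The main addition is the converse. With Markov accuracies, the FC may foresee a shortage of accurate SNs and try to shift its schedule. Theorem 3 shows that this saves at most a constant factor.

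## V. Numerical Results

We take the parameters of [1]: $S_A=20$, $\theta=0.25$, $\alpha=0.96$ and $B=5$. Let $\rho=1/n$ and $\sigma=\sqrt{S_A/\theta}/n$, so that the cost is $\epsilon=\epsilon_1/n$. Theorem 1 gives
$$F(\rho,\sigma)=1-(1-v)\frac{1-\alpha^n}{n(1-\alpha)}.$$
Here $v$ is the positive root of $\alpha^n\Lambda v^2+(1-\alpha^n)\big((1+\Lambda)v-1\big)=0$, with $\Lambda=\ell(1,n\sigma)\approx6.180$.

| $n$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Cost $\epsilon$ | 3.236 | 1.618 | 0.809 | 0.405 |
| Lower bound of [1] | 0.061 | 0.092 | 0.133 | 0.189 |
| $F(\rho,\sigma)$ | 0.061 | 0.096 | 0.148 | 0.226 |

The last row is the exact optimum under separate constraints. The value $M^*(\epsilon)$ also optimizes $\rho$, and lies between the last two rows.

The accuracy chain simulated in [1] has $\pi=1/18$. Take $N_S=200$ and $\epsilon\le\epsilon_1$, so that $\tau=1$. The bound on the loss stated in [1, Thm. 3] is about $2.6$, and the intermediate bound in its proof is about $0.30$. The upper bound in (6) is about $2.7\times10^{-4}$.

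## VI. Conclusions

For coordinated tracking of a scalar Gauss–Markov process by equally accurate SNs, we have characterized the average-optimal policy at every budget. We have also determined, up to a constant factor, the loss caused by irreducible aperiodic Markov accuracy states. The optimal rate is given by a convex minimization, for which we have no closed form in general, and the constant in the converse is not explicit. Finite horizons and the decentralized scheme of [1] are not addressed.

## Appendix A: Prices and calibrated paths

*Stationary paths.* A policy of finite average cost has a limit law, by Markov's inequality and Prokhorov's theorem. Limit laws are stationary. By Fatou's lemma, the mean of a nonnegative continuous function of one slot under a limit law is at most its long-run average. Conversely, playing the actions of a stationary path from $V_0=1$, with $u_k$ split equally, does at least as well as that path.

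Hence $F(\rho,\sigma)$ is the infimum of $\mathbb E\hat V_0$ over stationary paths with $\mathbb Et_0\le\rho$ and $\mathbb Eu_0\le\sigma$. The same compactness shows that this infimum is attained and that $F$ is lower semicontinuous. Mixing laws shows that $F$ is convex. It equals $1$ on the axes and is less than $1$ elsewhere.

Fix $\rho,\sigma>0$. In an optimal stationary path, double all $t_k$, or all $u_k$, and take equality in the upper bound of (1). This strictly lowers the MSE. Every subgradient of $F$ at $(\rho,\sigma)$ therefore has the form $(-\lambda,-b^2)$ with $\lambda,b>0$, and $F$ is strictly decreasing in each argument.

Fix such a subgradient. By the subgradient inequality, every optimal stationary path has $\mathbb Et_0=\rho$ and $\mathbb Eu_0=\sigma$, and minimizes
$$\mathbb E[\hat V_0+\lambda t_0+b^2u_0] \tag{7}$$
among all stationary paths. At these prices, a local SNR $s\in[0,S_A)$ has the strictly convex sensing cost $C(s)=b^2s/(1-as)$.

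**Proposition 1.** *There are $g\le1$ and a concave, nondecreasing, $\frac1{1-\alpha}$-Lipschitz function $W$ on $[0,1]$ such that*
$$W(x)=\min\Big\{x-g+W(\nu(x)),\ \min_{0\le s<S_A}\Big[\lambda+C(s)+W\Big(\frac{x}{1+sx}\Big)\Big]\Big\}. \tag{8}$$

*Proof:* For $0<\beta<1$, let $W_\beta(x)$ be the infimum of $\sum_k\beta^k(\hat V_k+\lambda t_k+b^2u_k)$ from $V_0=x$, over deterministic choices of a finite list of local SNRs in each slot. For fixed choices, $\hat V_k$ is concave, nondecreasing and $\alpha^k$-Lipschitz in $x$. Thus $W_\beta$ has the three stated properties.

Either the list of slot $0$ is empty, or its first entry can be processed on its own. So $W_\beta$ satisfies (8) with first branch $x+\beta W_\beta(\nu(x))$. By the Arzelà–Ascoli theorem, along some sequence $\beta\to1$ we have $W_\beta-W_\beta(0)\to W$ uniformly and $(1-\beta)W_\beta(0)\to g\in[0,1]$. The limits satisfy (8). ∎

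A prediction $x\mapsto\nu(x)$ or an update $x\mapsto x/(1+sx)$ is *calibrated* if it attains the minimum in (8). A calibrated update lowers $W$ by at least $\lambda$. It therefore has $x,s>0$, and runs of calibrated updates have bounded length.

Define the *residual* of slot $k$ as
$$r_k=\hat V_k+\lambda t_k+b^2u_k-g+W(V_{k+1})-W(V_k).$$
Apply the second branch of (8) $t_k$ times with $s=\ell(t_k,u_k)/t_k$, then the first branch, and then (1). This gives $r_k\ge0$, with equality exactly when $\Lambda_k=\ell(t_k,u_k)$ and all $t_k+1$ steps are calibrated. A path is *calibrated* if all its residuals vanish. The first branch of (8) and the Lipschitz bound also give
$$\lambda t_k+b^2u_k\le r_k+\frac{\min\{1,\Lambda_k\}}{1-\alpha}. \tag{9}$$
Hence the set $\mathcal X$ of two-sided calibrated paths is compact in the product topology.

For a stationary path, (7) equals $g+\mathbb Er_0$. Following minimizers in (8) produces a path with zero residuals, whose limit laws attain $g$. Therefore
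$$g=F(\rho,\sigma)+\lambda\rho+b^2\sigma, \tag{10}$$
and every optimal stationary path lies in $\mathcal X$ almost surely.

We claim that $g<1$. If $g=1$, iterating the first branch of (8) gives $W(x)\le W(1)-(1-x)/(1-\alpha)$, and the Lipschitz bound forces equality. For $s>0$, the difference $W(x)-W(x/(1+sx))$ is then strictly increasing in $x$, and is at most $\lambda+C(s)$ at $x=1$. So calibrated updates can start only at $x=1$, a state that is never reached again after an update. This contradicts the existence of a stationary calibrated path with $\mathbb Et_0=\rho>0$.

Finally, from any state, $n$ consecutive predictions have total residual at least
$$n(1-g)-\frac1{1-\alpha}. \tag{11}$$
Runs of calibrated predictions therefore also have bounded length.

## Appendix B: The exchange inequality

**Proposition 2.** *Suppose that calibrated steps $\mathsf{UP}$ lead from $x$ to $z$, and calibrated steps $\mathsf{PU}$ lead from $x'$ to $z'$. Then $x\ge x'$ and $z>z'$. If $x=x'$, then $W$ has two distinct supergradients at $x$.*

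*Proof:* For $\mu\ge0$, direct minimization gives
$$\Psi(x,\mu)\triangleq\min_s\Big[C(s)+\frac{\mu x}{1+sx}\Big]=\mu x-G(x,\mu),\qquad G(x,\mu)=\frac{(x\sqrt\mu-b)_+^2}{x+a}.$$
The minimizer is unique, and is positive exactly when $G>0$. The resulting variance is
$$\partial_\mu\Psi=\min\Big\{x,\ \frac{x(a+b/\sqrt\mu)}{x+a}\Big\}$$
(equal to $x$ when $\mu=0$), which is nondecreasing in $x$. Thus $\Psi$ is continuously differentiable and has increasing differences. It is concave in each variable, being a minimum of such functions.

The same properties hold for the costs of $\mathsf{UP}$ and $\mathsf{PU}$ with terminal weight $\mu$,
$$J_1(x,\mu)=\Psi(x,1+\alpha\mu)+(1-\alpha)\mu,\qquad J_2(x,\mu)=x+\Psi(\nu(x),\mu).$$
Their difference is $D\triangleq J_2-J_1=G_1-G_2$, where $G_1=G(x,1+\alpha\mu)$ and $G_2=G(\nu(x),\mu)$. For $x,\mu>0$,
$$\partial_xG=\frac{x+2a}{x(x+a)}\,G+\frac{2b}{x\sqrt{x+a}}\sqrt G,\qquad \partial_\mu G=\frac{x}{\sqrt{x+a}}\sqrt{\frac G\mu}.$$
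Both coefficients in $\partial_xG$ decrease in $x$, while $x/\sqrt{x+a}$ increases. Since $x\le\nu(x)$, $\alpha<1$ and $\alpha/\sqrt{1+\alpha\mu}<1/\sqrt\mu$, we obtain
$$D\ge0,\ G_1>0\ \Rightarrow\ \partial_xD>0;\qquad\quad D\le0,\ G_2>0\ \Rightarrow\ \partial_\mu D<0. \tag{12}$$

Now take the states in the statement. Both $z$ and $z'$ lie in $(0,1)$. Let $\mu,\mu'\ge0$ be supergradients of $W$ at these two points. Apply (8) twice and bound $W$ by its supporting lines at $z$ and $z'$. This gives constants $A,A'$ such that
$$W\le J_i(\cdot,\mu)+A,\qquad W\le J_i(\cdot,\mu')+A',\qquad i=1,2.$$
Calibration gives $W(x)=J_1(x,\mu)+A$ and $W(x')=J_2(x',\mu')+A'$. It also shows that the two updates attain the minima defining $\Psi$. Hence
$$G_1(x,\mu)>0,\quad G_2(x',\mu')>0,\quad z=\partial_\mu J_1(x,\mu),\quad z'=\partial_\mu J_2(x',\mu').$$
Comparing the two equalities with the four upper bounds yields $D(x,\mu)\ge0\ge D(x',\mu')$, and
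$$J_1(x,\mu)+J_2(x',\mu')\le J_1(x',\mu)+J_2(x,\mu'), \tag{13}$$
$$J_1(x,\mu)+J_2(x',\mu')\le J_1(x,\mu')+J_2(x',\mu). \tag{14}$$
As $G$ is nondecreasing in both variables, (12) shows that $D(\cdot,\mu)$ is strictly increasing on $[x,1]$ and that $D(x',\cdot)$ is strictly decreasing on $[\mu',\infty)$.

Suppose that $x<x'$. Then $D(x',\mu)>D(x,\mu)\ge0$, which forces $\mu<\mu'$. Increasing differences and (13) give
$$J_2(x',\mu)-J_2(x,\mu)\le J_2(x',\mu')-J_2(x,\mu')\le J_1(x',\mu)-J_1(x,\mu).$$
This says that $D(x',\mu)\le D(x,\mu)$, a contradiction. So $x\ge x'$.

Suppose next that $\mu>\mu'$. Increasing differences and (14) give
$$J_1(x',\mu)-J_1(x',\mu')\le J_1(x,\mu)-J_1(x,\mu')\le J_2(x',\mu)-J_2(x',\mu').$$
This says that $D(x',\mu)\ge D(x',\mu')$, again a contradiction. So $\mu\le\mu'$.

Concavity, increasing differences and (12) now give
$$z=\partial_\mu J_1(x,\mu)\ge\partial_\mu J_1(x',\mu')>\partial_\mu J_2(x',\mu')=z',$$
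$$\partial_xJ_1(x,\mu)<\partial_xJ_2(x,\mu)\le\partial_xJ_2(x',\mu').$$
The outer terms of the last line are slopes of concave majorants that touch $W$ at $x$ and $x'$. They are therefore supergradients of $W$ at those points. ∎

## Appendix C: Proof of Theorem 1

Let a calibrated step lead from $x$ to $z\in(0,1)$, and let $\mu$ be a supergradient of $W$ at $z$. Substitute the supporting line at $z$ into (8). For a prediction, this shows that $1+\alpha\mu$ is a supergradient at $x$. For an update, it shows that $\mu z^2/x^2$ is a supergradient at $x$, and minimization over $s$ gives
$$C'(s)=\mu z^2. \tag{15}$$
By (15), the supergradient is unique after a calibrated update. Uniqueness then passes forward along calibrated steps, since both maps of $\mu$ above are injective. Every state of a path in $\mathcal X$, including the states between updates, is preceded by some update. So all these states lie in $(0,1)$, and $W$ is differentiable at them.

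**Proposition 3.**

*(a) If a calibrated update starts at $x$ and a calibrated prediction starts at $x'$, then $x\ge x'$.*

*(b) On paths in $\mathcal X$, every state entered by a prediction exceeds every state entered by an update.*

*(c) Calibrated steps of the same type from $x<x'$ end at states $z<z'$.*

*(d) Exactly one calibrated step leaves each state of a path in $\mathcal X$.*

*Proof:* (a) Continue from both steps by calibrated steps until the type changes. This gives a pair $\mathsf{UP}$ starting at or below $x$ and a pair $\mathsf{PU}$ starting at or above $x'$. Apply Proposition 2.

(b) Go back from each state to the most recent change of type. This gives a pair $\mathsf{UP}$ ending at or below the first state and a pair $\mathsf{PU}$ ending at or above the second. Apply Proposition 2.

(c) This is clear for predictions. For updates, suppose that $z\ge z'$. Then $s=1/z-1/x$ is less than $s'=1/z'-1/x'$. If $z=z'$, this contradicts (15). If $z>z'$, the updates $x\to z'$ and $x'\to z$ use SNRs strictly between $s$ and $s'$, with the same sum. They are cheaper in total by strict convexity of $C$, contradicting (8).

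(d) A calibrated update from such a state $x$ satisfies $C'(s)=x^2W'(x)$, which determines $s$. If both types were calibrated at $x$, then by (a) they would continue as $\mathsf{UP}$ and $\mathsf{PU}$. Proposition 2 would then contradict differentiability at $x$. ∎

*Step 1: the schedules are balanced.* Follow two paths of $\mathcal X$ step by step, from arbitrary positions with states $x_0\le x_0'$. If $x_0=x_0'$, they coincide from then on, by (d). Otherwise, after $i$ steps, one of the following holds:

- they have made equally many updates, and $x_i<x_i'$;
- the second has made exactly one more update, and $x_i>x_i'$.

This follows by induction. Steps of the same type preserve the order, by (c). If the types differ, the higher state updates, by (a), and the order reverses, by (b). Hence any two blocks of equally many steps contain numbers of predictions that differ by at most one.

Suppose that $n$ consecutive slots of one path contain $m$ updates, and $n$ consecutive slots of another contain at least $m+2$. The first, with its preceding prediction, gives a block of $m+n+1$ steps with $n+1$ predictions. The second, without its last prediction, contains a block of the same length with at most $n-1$ predictions. This is impossible. So, over all of $\mathcal X$, sums of $n$ consecutive $t_k$ take at most two adjacent values.

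*Step 2: the law of the schedule.* By Step 1, every stationary law on $\mathcal X$ has the same value of $\mathbb Et_0$, which must be $\rho$. Define $n_0=0$ and $n_{k+1}-n_k=t_k$. Under any such law, $n_j-n_i$ takes at most two adjacent values and has mean $(j-i)\rho$. Thus, almost surely, $|n_j-n_i-(j-i)\rho|<1$ for all $i,j$. With $\varphi=\sup_k(n_k-k\rho)$, we get
$$k\rho+\varphi-1\le n_k\le k\rho+\varphi .$$
A shift by one slot adds $\rho$ to $\varphi$ modulo $1$.

If $\rho$ is irrational, stationarity makes $\varphi$ uniform modulo $1$, and the left inequality is almost surely strict. If $\rho$ has reduced denominator $q$, the supremum is attained, so that inequality is again strict. In this case $\varphi$ is uniform on the multiples of $1/q$ modulo $1$.

In both cases $n_k=\lfloor k\rho+\varphi\rfloor$. The law of $(t_k)$ is therefore determined, and its support contains the sequence in (4). In the irrational case, the latter follows by letting $\varphi\downarrow0$.

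*Step 3: the schedule determines the path.* On a path in $\mathcal X$, put $y_k=1/\hat V_k$ and $m_k=\hat V_k^2W'(\hat V_k)$. Both sequences are bounded and positive. Let
$$h(y)=\frac1{\nu(1/y)}=\frac{y}{\alpha+(1-\alpha)y}.$$
On $[1,\infty)$, the derivative $h'$ is decreasing and lies in $(0,\alpha]$. The supergradient relations and (15) give
$$y_k=h(y_{k-1})+t_kS_A\Big(1-\frac b{\sqrt{m_k}}\Big),\qquad m_k=y_k^{-2}+h'(y_k)\,m_{k+1}. \tag{16}$$

Let $\Delta$ denote the difference between two such paths with the same $(t_k)$, and suppose that $\Delta y_k>0$.

- If $\Delta m_k\le0$, then (16) gives $\Delta y_{k-1}\ge\Delta y_k/\alpha$ and $\Delta m_{k-1}\le0$. Iterating backward contradicts boundedness.
- If $\Delta m_k>0$, then (16) gives $\Delta m_{k+1}\ge\Delta m_k/\alpha$ and $\Delta y_{k+1}>0$. Iterating forward contradicts boundedness.

By symmetry $\Delta y\equiv0$, so the two paths coincide.

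*Step 4: conclusion.* The map from $\mathcal X$ to schedules is continuous and injective, and $\mathcal X$ is compact. By Step 2, $\mathcal X$ therefore carries exactly one stationary law $\mathbb P^*$ and contains exactly one path with the schedule (4). All limit laws of this path, and of any optimal policy, equal $\mathbb P^*$. This proves (i) and (iv). A shift by $q$ slots preserves a schedule of period $q$, so Step 3 gives (iii).

A prediction is calibrated at $0$, and is not calibrated at $1$ because $g<1$. Let $v_{\rm th}$ be the largest state at which it is calibrated. By continuity and (a), a calibrated update exists exactly on $[v_{\rm th},1]$. By (d), paths in $\mathcal X$ avoid $v_{\rm th}$. This proves (ii), where (15) gives
$$S_M(V)=S_A\Big(\frac{V\sqrt{W'(V)}}b-1\Big).$$

Finally, suppose that $F$ is affine on a nontrivial segment of $(0,\infty)^2$ with midpoint $(\rho,\sigma)$. The optimal stationary paths at its two endpoints then both minimize (7), so both have law $\mathbb P^*$. Their mean resource uses differ, which is a contradiction. Hence $F$ is strictly convex. ∎

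## Appendix D: Proof of Theorem 2

Under a limit law of a feasible policy, $(\mathbb Et_0,\mathbb Eu_0)\in\mathcal R_\epsilon$. Hence $\bar M\ge\min_{\mathcal R_\epsilon}F$. This minimum exists by lower semicontinuity and is attained off the axes. By Theorem 1, the minimizer $(\rho^*,\sigma^*)$ is unique and satisfies $\rho^*+\theta\sigma^*=\epsilon$.

The schedule (4) has $t_k^*\le\lceil\rho^*\rceil\le B$, and uniform assignment gives each SN the cost $\epsilon/N_S$. This proves (5) and (i). Distinct budgets have distinct minimizers, so $M^*$ inherits strict convexity from $F$.

On any path, $\Lambda_k=y_k-h(y_{k-1})$. Since $h$ and $\ell$ are concave, a stationary path with mean resource uses $(\rho,\sigma)$ satisfies
$$\mathbb Ey_0-h(\mathbb Ey_0)\le\mathbb E\Lambda_0\le\ell(\rho,\sigma),\qquad \mathbb E\hat V_0\ge1/\mathbb Ey_0 .$$
The function $y-h(y)$ is strictly increasing on $[1,\infty)$ and equals $\Lambda$ at $y=1/\hat\nu^*(\Lambda)$. We thus recover the bound of [1] in the form
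$$F(\rho,\sigma)\ge\hat\nu^*(\ell(\rho,\sigma)). \tag{17}$$
Equality forces $y_0$ to be constant, and then $\Lambda_0=\ell(\rho,\sigma)$ almost surely. For integer $\rho$, a constant policy attains equality.

The Cauchy–Schwarz inequality gives
$$t+\theta u\ge(\sqrt a+\sqrt\theta)^2\,\ell(t,u), \tag{18}$$
with equality exactly when $t+\theta u=t\epsilon_1$. On the line $\rho+\theta\sigma=\epsilon$, the concave function $\ell$ therefore has its unique maximum at $\rho=\epsilon/\epsilon_1$. By (17), any feasible rate outside the interval in (ii) is strictly worse than the nearer endpoint of that interval, which is an integer. This proves (ii).

For $\epsilon<B\epsilon_1$, we have $\bar\Lambda^*=\epsilon/(\sqrt a+\sqrt\theta)^2$. If $M^*(\epsilon)=\hat\nu^*(\bar\Lambda^*)$, then $\Lambda_0=\bar\Lambda^*$ almost surely under $\mathbb P^*$. By (18), each slot costs at least $\epsilon$, and hence exactly $\epsilon$. Equality in (18) then gives $\epsilon=t_0\epsilon_1$, which proves (iii). ∎

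## Appendix E: Proof of Theorem 3

Let $\mathcal E_k$ be the event that fewer than $\tau$ SNs have accuracy $1$ in slot $k$, so that $\mathbb P(\mathcal E_k)=Q$.

*Upper bound.* As in [1], assign the optimal best-$\gamma$ actions to the most accurate SNs, breaking ties uniformly. By symmetry, each SN has average cost $\epsilon/N_S$. Outside $\mathcal E_k$ we have $\Lambda_k=\Lambda_k^*$, so
$$|\hat V_k-\hat V_k^*|\le\alpha|\hat V_{k-1}-\hat V_{k-1}^*|+\mathbf 1_{\mathcal E_k}.$$
Averaging gives the upper bound in (6).

*Reduction of the lower bound to residuals.* Since $(\rho^*,\sigma^*)$ minimizes $F$ over $\mathcal R_\epsilon$, the subgradient in App. A can be chosen so that $(\rho^*,\sigma^*)$ maximizes $\lambda\rho+b^2\sigma$ over $\mathcal R_\epsilon$. Summing the residuals and using (10), every feasible Markov-$\gamma$ policy satisfies
$$\bar M-M^*(\epsilon)\ge\bar r. \tag{19}$$

The next proposition shows that a path with very small residuals is committed to its schedule long in advance.

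**Proposition 4.** *For every integer $d\ge1$ there are $\eta>0$ and $K>1$ such that the following holds for all large $L$. Let two paths coincide in slots $-2L,\dots,-L$. Suppose that both have $r_j\le K^{-L}$ for $-2L\le j\le-d$, and $r_j\le\eta$ for $-d<j\le0$. Then $t_0=t_0'$.*

*Proof:* First, there are $n$ and $\eta>0$ with the following property.

(∗) If two paths have residuals at most $\eta$ in slots $j-n,\dots,j+d$, and $|V_j-V_j'|\le\eta$, then their schedules agree in slots $j,\dots,j+d$.

Otherwise, take $j=0$, let $n\to\infty$ and $\eta\to0$, and extract limits using (9). We obtain two calibrated paths on $(-\infty,d]$ with the same $V_0$ and different schedules in slots $0,\dots,d$. They extend to paths in $\mathcal X$, contradicting Proposition 3(d).

Decrease $\eta$ so that $2\eta\le\min\{\lambda,1-g\}$, and consider a stretch of slots with residuals at most $\delta\le\eta$. By (9), $t_k$, $u_k$ and $y_k$ are uniformly bounded there. In active slots, (9) also places $s_k=\Lambda_k/t_k$ in a fixed compact subinterval of $(0,S_A)$. By (11), idle runs have uniformly bounded length.

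Let $i<j$ be consecutive active slots in the stretch. Keep $V_i$, $y_j$ and the schedule fixed, replace $y_i$ by $y$, and use the least sensing resources allowed by (1). Writing $h^l$ for the $l$-th iterate of $h$, the total residual of slots $i,\dots,j$ becomes
$$R(y)=t_iC\Big(\frac{y-1/V_i}{t_i}\Big)+\sum_{l=0}^{j-i-1}\frac1{h^l(y)}+t_jC\Big(\frac{y_j-h^{j-i}(y)}{t_j}\Big)+\text{const}.$$
On a neighborhood of $y_i$ of fixed size, $R$ is nonnegative and $R''$ is uniformly bounded. Also $R(y_i)\le(j-i+1)\delta$. Taylor's formula with an increment of order $\sqrt\delta$ therefore gives $R'(y_i)=O(\sqrt\delta)$, that is,
$$C'(s_j)\,(h^{j-i})'(y_i)=C'(s_i)+\sum_{l=0}^{j-i-1}\Big(\frac1{h^l}\Big)'(y_i)+O(\sqrt\delta).$$
Moreover, $y_j=h^{j-i}(y_i)+t_js_j$.

All functions in these two relations are smooth on the compact ranges involved, and $C''$ and $(h^{j-i})'$ are bounded away from zero. Put $e_k=|y_k-y_k'|+|s_k-s_k'|$. For two such paths with the same schedule in slots $i,\dots,j$, we obtain
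$$e_j\le K_1(e_i+\sqrt\delta) \tag{20}$$
with a uniform constant $K_1\ge1$.

Set $K=4K_1^2$ and $\delta=K^{-L}$. For large $L$, the common segment contains an active slot, and $e=0$ at its last one. Suppose that the schedules agree from slot $-2L$ up to slot $j-1$, where $-L<j\le-d$. Iterating (20) up to the last active slot before $j$ gives
$$|V_j-V_j'|\le LK_1^L\sqrt\delta=L2^{-L}\le\eta .$$
By (∗), the schedules also agree in slots $j,\dots,j+d$. Induction up to $j=-d$ completes the proof. ∎

*Choice of constants.* Choose $d$ so that all entries of $P_\gamma^d$ are positive, and take $\eta$ and $K$ from Proposition 4.

A slot with zero residual has no active SN with $\gamma<1$, by the equality case of (1). Since $t_k\le B$ and there are finitely many accuracy states, (9) and compactness bound the residual of any slot with such an SN away from zero, uniformly in $N_S$. Decrease $\eta$ below this bound.

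Let $L=\lceil\sqrt{N_S}\rceil$, and let $\mathcal F_j$ be the history through slot $j$. There is $\kappa>0$ such that, for large $N_S$,
$$\mathbb P(\mathcal E_k\mid\mathcal F_{k-d})\le e^{-2\kappa N_S},\qquad \mathbb P(\mathcal E_k\mid\mathcal F_{k-L})\ge Q/2. \tag{21}$$
The first inequality is a binomial tail bound, and implies $Q\le e^{-2\kappa N_S}$. For the second, geometric convergence makes every entry of $P_\gamma^L$ at least $1-1/(2N_S)$ times its stationary value, and $(1-1/(2N_S))^{N_S}\ge1/2$.

*Lower bound.* Suppose that the lower bound in (6) fails. By (19), there are feasible policies with $\bar r/Q\to0$ along a sequence $N_S\to\infty$. For $k\ge2L$, define
$$\mathcal G_k=\{r_j\le K^{-L}\text{ for }k-2L\le j\le k-d\},\qquad \mathcal H_k=\{r_j\le\eta\text{ for }k-d<j\le k\},$$
and let $\mathcal A_k=\mathcal G_k\cap\mathcal H_k\cap\{t_k\ge\tau\}$.

On $\mathcal G_k\cap\mathcal H_k\cap\mathcal E_k$ we have $t_k<\tau$, by the choice of $\eta$. Apply Proposition 4 to two conditionally independent continuations of $\mathcal F_{k-L}$. It shows that, almost surely, this event and $\mathcal A_k$ do not both have positive conditional probability. Since $\mathcal G_k\in\mathcal F_{k-d}$, (21) gives
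$$\frac Q2\,\mathbb P(\mathcal A_k)\le\mathbb P\big(\mathcal E_k\setminus(\mathcal G_k\cap\mathcal H_k)\big)\le e^{-2\kappa N_S}\,\mathbb P(\mathcal G_k^c)+\mathbb P(\mathcal H_k^c). \tag{22}$$

By Markov's inequality, the long-run average of $\mathbb P(\mathcal G_k^c)$ is at most $2LK^L\bar r$, which is at most $e^{\kappa N_S}\bar r$ for large $N_S$. The long-run average of $\mathbb P(\mathcal H_k^c)$ is at most $d\bar r/\eta$. Both tend to zero, and the right side of (22) has average at most $(1+d/\eta)\bar r=o(Q)$.

For each policy, choose a limit law and average along the horizons that define it. These laws have $\mathbb Er_0\le\bar r\to0$. By (9) they form a tight family, and every limit point is a stationary law on $\mathcal X$. They therefore converge to $\mathbb P^*$. Hence the average of $\mathbb P(\mathcal A_k)$ tends to
$$\mathbb P^*(t_0\ge\tau)=\rho^*-\tau+1>0 .$$
The left side of (22) thus has average of order $Q$, a contradiction. ∎
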